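# A Sharp Limit on Robustness to L-infinity Perturbations Composed with Translations for Multiscale Gaussian Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers are known to fail, in a model with independent features, against an adversary who composes $\ell_\infty$ noise with a spatial transformation. We ask how much compositional robustness is available to *any* classifier, on *any* labeling, when pixels are correlated across scales. We study cyclic translations of Gaussian images built from independent, locally filtered noise at each dyadic scale, with arbitrary energy per scale. We give an explicit radius $\rho$, determined by these energies and the translation budget, such that no classifier beats a constant prediction by more than $Ce^{-c\epsilon/\rho}$ at $\ell_\infty$ budget $\epsilon$. For box filters, a matching construction shows that $\rho$ is optimal up to a universal constant. The proof rests on a new Gaussian concentration inequality, which removes the unbounded loss that hypercontractivity incurs on scale-invariant images. It also implies that every translation-invariant, $\ell_\infty$-Lipschitz function of the Gaussian free field on the two-dimensional torus has exponential tails, uniformly in the size of the torus.

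## 1 Introduction

An image classifier should tolerate both a small change to each pixel and a small shift of the camera. Rowe et al. [1] showed that asking for both at once is costly. In their experiments, every defense loses substantial accuracy against the composition of $\ell_\infty$ noise with rotations and translations (RT). They also showed that no linear classifier beats chance against this composition in a simple statistical model, while noting that more expressive classifiers might. This raises a basic question: how much compositional robustness does an image distribution permit at all?

An answer has to account for correlations between pixels. Natural images have a power spectrum close to $1/|\xi|^2$, so each octave carries about the same variance [10, 11]. A classifier can therefore use coarse structure to locate a landmark, refine its position at finer scales, and read features relative to it. Each octave is a new opportunity to realign the image, and the standard tools leave open whether these gains accumulate. We prove that, for Gaussian images, they do not. Our contributions are as follows:

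- For multiscale Gaussian images and cyclic translations, we bound the robust accuracy of every classifier on every labeling in terms of one explicit radius $\rho$. The bound already holds for the weaker union adversary.
- For box filters and arbitrary energies per scale, we construct a labeling and a max-pooling classifier that withstand the composition at $\ell_\infty$ budget $c\rho$.
- We prove the concentration inequality behind the upper bound. For the Gaussian free field on an $L\times L$ torus, it improves the variance bound for translation-invariant $\ell_\infty$-Lipschitz functions from $O(\log\log L)$ to $O(1)$.

## 2 Related work

Engstrom et al. [2] documented the vulnerability of networks to RT attacks. Tramèr and Boneh [3] proved a trade-off between $\ell_\infty$ and RT robustness for all classifiers on a variant of the task of Tsipras et al. [4], whose features are independent given the label. Rowe et al. [1] study the composition on the task of [4]. Kamath et al. [5] and Singla et al. [6] give further trade-offs for particular tasks and model classes. Bounds that hold for all labelings have been obtained from concentration of measure [7, 8, 9], but they do not capture the effect of translations.

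The closest mathematical work concerns influences. Following Kahn, Kalai and Linial [12] and Talagrand [13], Keller, Mossel and Sen [14] showed that transitive symmetry improves the Gaussian $\ell_\infty$ isoperimetric inequality in dimension $d$ by a factor $\sqrt{\log d}$. This is the white-noise, fully invariant case of our question. Chatterjee [15] developed the hypercontractive method for correlated Gaussian fields, including the free field. On scale-invariant images, that method bounds the variance contributed by the $j$-th octave by $O(1/j)$, and the sum diverges.

Bounded fluctuations are known for particular functionals of the free field: the maximum [16], logarithms of first passage distances [17, 18], and logarithms of effective resistances at high temperature [19]. Those proofs use the structure of the functional. Ours uses only its Lipschitz constant and its influences. Those works also treat boundary conditions and non-invariant observables that our Corollary 5.2 does not address.

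We borrow averaging over shifts from Benjamini, Kalai and Schramm [20], and Gaussian rearrangement from Ehrhard [21]. Following a gradient along a martingale and controlling it by a level-one inequality is in the spirit of Eldan and Gross [22]. Decomposing the free field with polynomials in the Laplacian follows Bauerschmidt [23]. The main new steps are Lemmas D.2 and D.3.

## 3 Preliminaries

An image is a vector $x\in\mathbb R^\Lambda$, where $\Lambda=(\mathbb Z/L\mathbb Z)^2$ and $L\ge2$. Translations are cyclic: $(T_sx)_u=x_{u+s}$. Fix an $\ell_\infty$ budget $\epsilon>0$ and an integer translation budget $1\le R\le L$. Write $\mathbb B_\infty(x,\epsilon)$ for the closed $\ell_\infty$ ball. The union and composition adversaries can reach

$$
\mathcal A^{\cup}(x)=\mathbb B_\infty(x,\epsilon)\cup\{T_sx:\|s\|_\infty\le R\},
\qquad
\mathcal A^{\circ}(x)=\bigcup_{\|s\|_\infty\le R}\mathbb B_\infty(T_sx,\epsilon).
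$$

For a labeled image $(X,Y)$ and a Borel classifier $f$, let $\mathrm{Acc}_\cup(f)$ be the probability that $f$ equals $Y$ throughout $\mathcal A^\cup(X)$. Define $\mathrm{Acc}_\circ(f)$ likewise. Allowing rotations only enlarges these regions, so our upper bounds also hold for any RT adversary that includes these translations.

The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

## 4 On the Limits of Compositional Robustness for Arbitrary Classifiers

### 4.1 Statistical Setting

Let $n=\lceil\log_2L\rceil$ and $b_k=\min(2^k,L)$. A *multiscale Gaussian image* is a field

$$
X_u=\sum_{k=0}^{n}\sigma_k\sum_{z\in\Lambda}\varphi_k(z-u)\,W_k(z),\qquad u\in\Lambda. \tag{1}
$$

The $W_k(z)$ are independent standard Gaussians. Each filter $\varphi_k$ has unit Euclidean norm and is supported in $\{0,\dots,b_k-1\}^2$. The amplitudes $\sigma_k\ge0$ are arbitrary and not all zero. We speak of *box filters* when $\varphi_k=1/b_k$ on the whole of that square.

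The variance carried by scales $2^k$ and coarser is $v_k=\sum_{i\ge k}\sigma_i^2$. With $r=\lfloor\log_2R\rfloor$, define

$$
\rho^2=\max_{0\le k\le r}\ \frac{v_k}{1+r-k}. \tag{2}
$$

The denominator is, up to constants, one plus the logarithm of the number of distinguishable positions to which the adversary can move a feature of size $2^k$.

**Theorem 4.1 (The radius $\rho$ limits compositional robustness).** *Let $X$ be a multiscale Gaussian image.*

*(a) For every finitely-valued label $Y$ jointly distributed with $X$, and every classifier $f$,*

$$
\mathrm{Acc}_\circ(f)\le \mathrm{Acc}_\cup(f)\le \max_y\Pr[Y=y]+Ce^{-c\epsilon/\rho}.
$$

*(b) If the filters are box filters, there is a binary classifier $f$ with the following property. For the labeling $Y=f(X)$, both classes have probability at least $1/5$, and $\mathrm{Acc}_\circ(f)\ge0.99$ whenever $\epsilon\le c\rho$.*

Part (a) places no restriction on the capacity of the classifier, the training data or the relation between images and labels. The classifier in part (b) averages the image at the scale that attains the maximum in (2), and then thresholds a max-pool.

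For white noise of unit variance, $\rho^2=1/(1+r)$. For scale-invariant images of unit pixel variance, $\sigma_k^2=1/(n+1)$ and

$$
\rho^2=\frac{n-r+1}{n+1}\asymp\frac{1+\log(L/R)}{\log L}. \tag{3}
$$

Take box filters and let $R$ be a fixed fraction of $L$. The sign of one pixel is a balanced label that survives $\ell_\infty$ noise of a small constant size with probability $0.99$. The sign of the mean intensity survives every translation. Against both threats, the largest budget at which any task can be solved with a constant advantage is of order $1/\sqrt{\log L}$.

## 5 Analyzing the Stability of Translation-Averaged Scores

Rowe et al. [1] suggest, from measurements of logits, that too much stability to RT may harm $\ell_\infty$ robustness. The mechanism behind Theorem 4.1 is a precise statement of this kind. A score that is stable under both perturbations is almost constant across images.

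### 5.1 Results

**Theorem 5.1 (Stable scores concentrate at scale $\rho$).** *Let $X$ be a multiscale Gaussian image, and let $F:\mathbb R^\Lambda\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_\infty$. For a set $D\subseteq\Lambda$ with $|D|\ge R^2$, put $\bar F=|D|^{-1}\sum_{s\in D}F\circ T_s$. Then*

$$
\Pr\big[\,|\bar F(X)-\mathbb E\bar F(X)|\ge t\rho\,\big]\le Ce^{-ct}\qquad(t\ge0).
$$

The maximum of white noise has a Gumbel limit, so the exponential tail cannot be replaced by a faster one.

Let $\Pi$ be the transition matrix of simple random walk on $\Lambda$. The *Gaussian free field* $G$ is the centered Gaussian field with zero sum whose covariance is $(I-\Pi)^{-1}$ on functions with zero sum. Its power spectrum is of order $1/|\xi|^2$, and each $G_u$ has variance of order $\log L$.

**Corollary 5.2 (Invariant Lipschitz functions of the free field are tight).** *If $F$ is translation-invariant and $1$-Lipschitz for $\|\cdot\|_\infty$, then for every $L\ge2$,*

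$$
\Pr\big[\,|F(G)-\mathbb EF(G)|\ge t\,\big]\le Ce^{-ct}\qquad(t\ge0).
$$

The same constants thus serve for every order statistic of $G$, for the free energy $\beta^{-1}\log\sum_ue^{\beta G_u}$ at every $\beta>0$, and for every eigenvalue of the Schrödinger operator $I-\Pi+\mathrm{diag}(G)$.

### 5.2 The underlying inequality

Both results follow from an inequality that assumes no symmetry. Let $\mathcal F$ be a finite rooted forest, and let $\ell(Q)$ be the depth of node $Q$, with roots at depth $1$. Attach a finite-dimensional Euclidean space $E_Q$ to each node. On $\bigoplus_QE_Q$, define

$$
\|\delta\|_{\mathcal F}=\max_{\text{root-to-leaf paths }\pi}\ \sum_{Q\in\pi}|\delta_Q|.
$$

**Theorem 5.3 (Depth-free concentration on forests).** *Let $g$ be a standard Gaussian vector in $\bigoplus_QE_Q$, and let $h$ be $1$-Lipschitz for $\|\cdot\|_{\mathcal F}$. Suppose that, for some $K,\alpha>0$,*

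$$
\mathbb E|\nabla_Qh(g)|\le Ke^{-\alpha\ell(Q)}\quad\text{for every }Q. \tag{4}
$$

*Then $\Pr[\,|h(g)-\mathbb Eh(g)|\ge t\,]\le Ce^{-ct}$ for all $t\ge0$, where $c,C$ depend only on $K,\alpha$.*

Hypercontractivity alone gives a variance bound logarithmic in the height of the forest. To remove this dependence, we reveal $g$ along a Brownian motion and consider a quantity $J$. It measures how much unrevealed variance lies below the nodes that already look influential. A large variance $V$ must accumulate along individual paths, which forces $V^2\lesssim J+V+1$. On the other hand, the Lipschitz condition limits how fast unrevealed variance can move between subtrees, which gives $J\lesssim V+1$. Together these bound $V$.

### 5.3 Takeaways

In model (1), the image statistics impose a ceiling on compositional robustness that no architecture or training scheme can lift. For box filters, one averaging layer and one max-pool attain this ceiling on a suitable task, so combining scales gains at most a constant factor in the largest attainable budget. The ceiling is then also the same, up to constants, for the union and the composition. This last statement concerns the best task. On a fixed task at a fixed budget, the composition can be harder.

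## 6 Conclusion

We bounded the compositional robustness of arbitrary classifiers on multiscale Gaussian images, and showed that the bound is sharp for box filters. The analysis has limitations. Natural images are not Gaussian, and we have not optimized the constants. Our translations are cyclic, whereas zero padding would reveal the shift to the classifier. The matching construction handles translations but not interpolated rotations. Extending Theorem 5.3 to heavy-tailed multiscale models is a natural next step.

## A Proof of Theorem 4.1

**Part (a).** We use Theorem 5.1. Let $A_y$ be the set of images $x$ such that $f=y$ throughout $\mathcal A^\cup(x)$. Its complement is analytic, so it is universally measurable. Let $D$ consist of the shifts with $\|s\|_\infty\le\lfloor R/2\rfloor$, read modulo $L$. Then $|D|\ge R^2$.

Take $x\in A_y$ and $x'\in A_{y'}$ with $y\ne y'$, and take $s,s'\in D$. The image $T_{s-s'}x$ receives label $y$, while all of $\mathbb B_\infty(x',\epsilon)$ receives $y'$. Hence

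$$
\|T_sx-T_{s'}x'\|_\infty>\epsilon. \tag{5}
$$

Number the labels so that $\mu_i=\Pr[X\in A_i]$ is nonincreasing. Let $A$ and $A'$ be the unions of the odd-numbered and even-numbered sets. Each has probability at least $\frac12\sum_{i\ge2}\mu_i$. Also,

$$
\mathrm{Acc}_\cup(f)\le\max_y\Pr[Y=y]+\sum_{i\ge2}\mu_i.
$$

If $A'$ is empty, we are done. Otherwise, put

$$
F(x)=\min\Big\{\epsilon,\ \mathrm{dist}_\infty\Big(x,\bigcup_{s\in D}T_sA'\Big)\Big\}.
$$

Then $\bar F=0$ on $A'$, and $\bar F=\epsilon$ on $A$ by (5). One of these two values is at distance at least $\epsilon/2$ from $\mathbb E\bar F(X)$. Theorem 5.1 therefore gives $\sum_{i\ge2}\mu_i\le Ce^{-c\epsilon/\rho}$. Finally, $\mathrm{Acc}_\circ\le\mathrm{Acc}_\cup$ because $\mathcal A^\cup(x)\subseteq\mathcal A^\circ(x)$.

**Part (b).** Let $k$ attain the maximum in (2), and put $b=2^k\le R$. Let $Z_u(x)$ be the average of $x$ over $u+\{0,\dots,b-1\}^2$. Write $Z_u=Z_u(X)$ and $\omega^2=\mathrm{Var}\,Z_u$.

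For $i\ge k$, the $i$-th layer of (1) has covariance at least $\sigma_i^2\prod_{j=1,2}(1-|u_j-u'_j|/b)$ between pixels $u,u'$ of such a square. Each factor in the product has average at least $2/3$. Thus $\omega^2\ge\frac49v_k$.

Suppose $u'$ is obtained by moving $u$ a distance $1\le a\le b$ along an axis. Then $b^2(Z_u-Z_{u'})$ is a difference of sums over two $a\times b$ strips. All covariances of $X$ are nonnegative, and a $b\times b$ square contains at least $b/(2a)$ disjoint strips. So each strip sum has variance at most $(2a/b)b^4\omega^2$, and $\mathbb E(Z_u-Z_{u'})^2\le8\omega^2a/b$. This bound is trivial for $a>b$. Consequently, for all $u,u'\in\mathbb Z^2$,

$$
\mathbb E(Z_u-Z_{u'})^2\le32\,\omega^2\|u-u'\|_\infty/b.
$$

Define $N_a(x)=\max_{\|u\|_\infty\le a}Z_u(x)$, with $u$ read modulo $L$. For $a\le800R$ and $0<\eta\le2$, this window is covered by at most $(CR/(b\eta^2))^2$ balls of radius $\eta\omega$ in the $L^2$ metric of $Z$. Dudley's entropy bound gives

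$$
\mathbb EN_a(X)\le C\omega\int_0^2\sqrt{\log\frac{CR}{b\eta^2}}\,d\eta\le C\omega\sqrt{1+r-k}.
$$

By [24, Theorem 3(i)], the maximum $N$ of a centered Gaussian vector whose coordinates all have variance $\omega^2$ satisfies $\Pr[|N-t|\le\epsilon]\le4\epsilon(1+\mathbb EN/\omega)/\omega$ for every $t$. Hence

$$
\sup_t\Pr[\,|N_a(X)-t|\le\epsilon\,]\le C\epsilon/\rho\qquad(a\le800R). \tag{6}
$$

In particular, $N_a(X)$ has no atoms. Choose $t$ so that $q(a)=\Pr[N_a(X)>t]$ satisfies $q(400R)=1/5$. Four translates of the window of radius $400R$ cover the window of radius $800R$, so $q(800R)\le4/5$. Split $[400R,800R]$ into $200$ intervals of length $2R$. One of them, say $[a-R,a+R]$, satisfies $q(a+R)-q(a-R)\le0.003$.

Let $f(x)=1$ if $N_a(x)>t$, and $f(x)=-1$ otherwise. Both classes have probability at least $1/5$. Every $x'\in\mathcal A^\circ(x)$ satisfies

$$
N_{a-R}(x)-\epsilon\le N_a(x')\le N_{a+R}(x)+\epsilon.
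$$

So $f$ is constant on $\mathcal A^\circ(X)$ if $N_{a-R}(X)>t+\epsilon$ or $N_{a+R}(X)\le t-\epsilon$. By (6), these disjoint events have total probability at least $0.997-2C\epsilon/\rho$. ∎

## B Proof of Theorem 5.1

We reduce to Theorem 5.3. By scaling, assume $\rho=1$, so that $v_k\le1+r-k$ for $k\le r$. Mollification approximates $F$ uniformly and preserves its Lipschitz constant, so assume $F$ is smooth. Then $\sum_u|\partial_uF|\le1$, and stationarity gives

$$
\mathbb E|\partial_u\bar F(X)|\le\frac1{|D|}\sum_{s\in D}\mathbb E|\partial_{u-s}F(X)|\le4^{-r}. \tag{7}
$$

**Sublayers.** For $k<r$, write the $k$-th layer of (1) as a sum of $\max(1,\lceil\sigma_k^2\rceil)$ independent, identically distributed sublayers. Each has filter $\varphi_k$ and pixel variance at most $1$. List all sublayers from coarse to fine. If the $i$-th has scale $k$, then

$$
i\le(r-k)+v_k\le2(r-k)+1. \tag{8}
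$$

**Grids.** We use the standard one-third shift. For $j\ge0$ and $e\in\{0,1\}^2$, let $\mathcal D^e_j$ be the partition of $(\mathbb R/L\mathbb Z)^2$ into $4^j$ equal half-open squares, translated by $eL/3$. For fixed $e$, these partitions are nested. In one coordinate, the shifted and unshifted cut points are at distance at least $L2^{-j}/3$. Hence any square of smaller side lies in a cell of one of the four partitions.

Put $j(k)=\max(0,n-k-3)$. A noise variable at scale $k$ affects only pixels in a square of side less than $2^k$. If $j(k)>0$, then $L2^{-j(k)}/3>2^k$. If $j(k)=0$, the only cell is the whole torus. In both cases the affected pixels lie in one cell of some $\mathcal D^e_{j(k)}$. Each such cell contains at most $4^{k+3}$ pixels.

**The forest.** Its nodes are the triples $(e,i,I)$, where $I$ is a cell of $\mathcal D^e_{j(k)}$ and $k$ is the scale of sublayer $i$. For $i>1$, the parent of $(e,i,I)$ is the node $(e,i-1,I')$ with $I'\supseteq I$. Thus $(e,i,I)$ has depth $i$.

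Assign each noise variable of sublayer $i$ to one node $(e,i,I)$ whose cell contains all the pixels it affects. Give any empty node a dummy variable. Add one isolated node, whose cell is the torus, holding all the noise of the layers $k\ge r$.

Now $X=\sum_Q\Psi_Qg_Q$, where $g$ is standard Gaussian. The rows of $\Psi_Q$ vanish outside the cell of $Q$ and have Euclidean norm at most $1$. For the isolated node, this uses $v_r\le1$. The nodes whose cells contain a given pixel form at most five paths. Therefore $h(g)=\bar F(X)/5$ is $1$-Lipschitz for $\|\cdot\|_{\mathcal F}$.

By (7) and (8), a node $Q=(e,i,I)$ satisfies

$$
\mathbb E|\nabla_Qh|\le\sum_{u\in I\cap\Lambda}\mathbb E|\partial_u\bar F(X)|\le4^{k+3-r}\le128\cdot2^{-i}.
$$

The isolated node satisfies $\mathbb E|\nabla_Qh|\le1$. Theorem 5.3 applies with $K=128$ and $\alpha=\log2$. ∎

## C Proof of Corollary 5.2

Define the Fejér polynomial $q_m$, of degree $m-1$, by

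$$
q_m(\cos\vartheta)=\frac{\sin^2(m\vartheta/2)}{m^2\sin^2(\vartheta/2)}.
$$

We have $q_1=1$, and the double-angle formula gives $q_m(x)-q_{2m}(x)=\frac{m^2}{2}(1-x)q_m(x)^2$. Telescoping,

$$
\frac1{1-x}=\sum_{i=0}^{n-2}\frac{4^i}{2}\,q_{2^i}(x)^2+\frac{q_{2^{n-1}}(x)}{1-x}. \tag{9}
$$

Index the eigenvalues $x_\xi$ of $\Pi$ by $\xi\in\mathbb Z^2\cap(-L/2,L/2]^2$. Then $1-x_\xi\asymp|\xi|^2/L^2$, so

$$
0\le q_m(x_\xi)\le\min\{1,\ CL^2/(m^2|\xi|^2)\}.
$$

For $0\le i\le n-2$, apply $2^{i-1/2}q_{2^i}(\Pi)$ to white noise. This filter is supported in a square of side less than $2^{i+1}$, and translating a filter does not change the law of the field. We thus obtain a layer of (1) with $k=i+1$. Its pixel variance is $\frac{4^i}{2L^2}\sum_\xi q_{2^i}(x_\xi)^2\le C$.

The last term of (9), restricted to $\xi\ne0$, defines a stationary field of pixel variance at most $C\sum_{\xi\ne0}|\xi|^{-4}\le C$. We use it as layer $n$, whose filter has unrestricted support.

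By (9), the sum $X$ of these independent layers has the law of $G+\zeta\mathbf 1$. Here $\zeta$ is an independent centered Gaussian of variance $L^{-2}\sum_{i\le n-2}4^i/2\le1$. Take $R=L$ and $D=\Lambda$. Then $\bar F=F$, $r\ge n-1$ and $v_k\le C(n-k+1)$, so $\rho\le C$. Since $|F(G+\zeta\mathbf 1)-F(G)|\le|\zeta|$, the claim follows from Theorem 5.1. ∎

## D Proof of Theorem 5.3

In this section, constants may depend on $K$ and $\alpha$. We write $S\preceq Q$ if $S$ is $Q$ or a descendant of $Q$.

### D.1 Monotone functions

Assume first that every $E_Q=\mathbb R$ and that $h$ is nondecreasing in each coordinate. Put $V=\mathrm{Var}\,h(g)$ and $m=\Pr[\nabla h(g)\ne0]$. We prove that

$$
V\le Cm. \tag{10}
$$

Realize $g$ as $B(1)$ for a standard Brownian motion $B$. Let $\mathbb E_t$ denote expectation given the path up to time $t$, and put $\tau=1-t$. Define

$$
P_Q=\partial_Qh(g),\qquad p_Q(t)=\mathbb E_tP_Q.
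$$

Monotonicity and the Lipschitz condition give, almost surely,

$$
P_Q\ge0,\qquad\sum_Q\delta_QP_Q\le\|\delta\|_{\mathcal F}\,\mathbf 1\{\nabla h(g)\ne0\}\quad\text{for all }\delta. \tag{11}
$$

In particular, $\sum_{\ell(Q)=j}P_Q\le\mathbf 1\{\nabla h(g)\ne0\}$ for each $j$.

For $t<1$, the function $x\mapsto\mathbb Eh(x+\sqrt\tau\,g)$ is smooth, and its gradient at $B(t)$ is $p(t)$. Let $H(t)$ be its Hessian at $B(t)$. Then $H$ is symmetric, $|H_{QS}|\le\tau^{-1/2}$, and Itô's formula gives

$$
dp_Q=\sum_SH_{QS}\,dB_S,\qquad V=\mathbb E\int_0^1\sum_Qp_Q^2\,dt. \tag{12}
$$

If $P_Q=0$ almost surely, then $p_Q$ and all $H_{QS}$ vanish, and we omit $Q$ from all sums. Otherwise $p_Q(t)>0$ for $t<1$. Define

$$
w_Q=1+\tau\ell(Q),\qquad
\kappa_Q=\frac{\tau\sum_SH_{QS}^2}{p_Q^2},\qquad
U_Q(t)=\mathbb E_t\sum_{S\preceq Q}\int_t^1p_S(s)^2\,ds.
$$

Thus $U_Q$ is the unrevealed variance in the subtree of $Q$. The central quantity is

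$$
J=\mathbb E\int_0^1\sum_Qp_QU_Q\,dt.
$$

It is finite because the forest is finite and $0\le p_Q\le1$.

**Lemma D.1.** *For every integer $q\ge1$,*

$$
\mathbb E\int_0^1\sum_Qp_Q^2\,(w_Q^q+\kappa_Q^q)\,dt\le C_q(V+m).
$$

*Proof.* Let $e_{Q,k}$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $P_Q$. Then $\mathbb Ep_Q(t)^2=\sum_kt^ke_{Q,k}$, so $V=\sum_{Q,k}e_{Q,k}/(k+1)$. Since $\int_0^1t^k(1-t)^q\,dt\le q!/(k+1)^{q+1}$,

$$
\mathbb E\int_0^1\sum_Qp_Q^2(\tau\ell(Q))^q\,dt\le q!\sum_{Q,k}\Big(\frac{\ell(Q)}{k+1}\Big)^q\frac{e_{Q,k}}{k+1}.
$$

The terms with $k+1>\alpha\ell(Q)/6$ contribute at most $C_qV$. For the others, Nelson's hypercontractive inequality and $0\le P_Q\le1$ give

$$
\sum_k2^{-k}e_{Q,k}\le\|P_Q\|_{3/2}^2\le(\mathbb EP_Q)^{4/3}.
$$

By (4) and (11), $\sum_{\ell(Q)=j}(\mathbb EP_Q)^{4/3}\le mK^{1/3}e^{-\alpha j/3}$. The remaining terms therefore contribute at most $C_qm\sum_jj^q2^{\alpha j/6}e^{-\alpha j/3}\le C_qm$. This proves the bound for $w_Q$.

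For $\kappa_Q$, put $t'=(1+t)/2$ and write $B(t')=B(t)+\sqrt{\tau/2}\,Z$. Given the past up to $t$, the ratio $\eta=p_Q(t')/p_Q(t)$ is a probability density with respect to the standard Gaussian $Z$. Let $y=\mathbb E_t[\eta Z]$. Gaussian integration by parts gives $\kappa_Q=2|y|^2$. By Jensen's inequality,

$$
|y|^2-\mathbb E_t[\eta\log\eta]=\mathbb E_t\big[\eta\log(e^{\langle y,Z\rangle}/\eta)\big]\le|y|^2/2.
$$

Hence $|y|^2/2\le\mathbb E_t[\eta\log\eta]\le\log\mathbb E_t\eta^2$. Equivalently, $p_Q(t)^2e^{\kappa_Q/4}\le\mathbb E_tp_Q(t')^2$. Summing and integrating gives

$$
\mathbb E\int_0^1\sum_Qp_Q^2e^{\kappa_Q/4}\,dt\le2V,
$$

which bounds every moment of $\kappa_Q$. ∎

**Lemma D.2.** $V^2\le4m\,\big(J+C(V+m)\big)$.

*Proof.* Put $a_S=\int_0^1p_S\,dt$ and $A_S=\sum_{Q\succeq S}a_Q$. By (12), $V=\mathbb E\sum_Sa_SP_S$.

Fix $\lambda>0$. Since $A_S$ is the cumulative sum of $a$ from the root, the vector $(a_S\mathbf 1\{A_S\le\lambda\})_S$ has forest norm at most $\lambda$. Applying (11) to this vector, and using $1\le A_S/\lambda$ on the other nodes, we get

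$$
V\le\lambda m+\lambda^{-1}\,\mathbb E\sum_Sa_SA_SP_S. \tag{13}
$$

Since $p_Q\le1$,

$$
a_SA_S\le\int_0^1p_S(s)\Big[\sum_{Q\succeq S}\int_0^sp_Q(t)\,dt+(1-s)\ell(S)\Big]ds.
$$

The integrand is known at time $s$. After multiplying by $P_S$ and taking expectations, we may therefore replace $P_S$ by $p_S(s)$. Summed over $S$, the first term becomes

$$
\mathbb E\sum_Q\int_0^1p_Q(t)\sum_{S\preceq Q}\int_t^1p_S(s)^2\,ds\,dt=J.
$$

The second is at most $C(V+m)$ by Lemma D.1. Optimizing $\lambda$ in (13) proves the lemma. ∎

**Lemma D.3.** $J\le C(V+m)$.

*Proof.* *Step 1: an Itô identity.* For fixed $t$, define

$$
M_Q=\sum_{S'\preceq Q}\int_t^1p_{S'}\,dB_{S'},
$$

so that $\mathbb E_tM_Q^2=U_Q$. By the Markov property, $U_Q(t)$ is a function of $(t,B(t))$. This function is smooth for $t<1$, since it solves a backward heat equation with a smooth source. The bound on $H$ allows us to differentiate under the integral in the space variable:

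$$
\partial_SU_Q=2\,\mathbb E_t\sum_{S'\preceq Q}\int_t^1p_{S'}H_{S'S}\,ds=2\,\mathbb E_t[M_QP_S].
$$

The second equality uses (12), the Itô isometry and the symmetry of $H$. We also have

$$
dU_Q=-\sum_{S\preceq Q}p_S^2\,dt+\sum_S\partial_SU_Q\,dB_S.
$$

Apply Itô's formula to $\tau\sum_Qp_QU_Q$, which vanishes at $t=1$. All the integrands are bounded. Discarding the nonpositive drift that comes from $dU_Q$, we obtain

$$
J\le\sum_Qp_Q(0)U_Q(0)+2\,\mathbb E\int_0^1\Xi\,dt,
\qquad
\Xi=\tau\sum_{Q,S}H_{QS}\,\mathbb E_t[M_QP_S]. \tag{14}
$$

Subtrees rooted at the same depth are disjoint, so $\sum_{\ell(Q)=j}U_Q(0)\le V$. By (4), the first term of (14) is at most $\sum_jKe^{-\alpha j}V\le CV$.

*Step 2: two quadratic estimates.* For coefficients $\beta$ that are known at time $t$,

$$
\tau\,\mathbb E_t\Big(\sum_S\beta_SP_S\Big)^2\le\sum_Sw_S^2\beta_S^2\,p_S, \tag{15}
$$

$$
\tau\,\mathbb E_t\Big(\sum_Q\beta_QM_Q\Big)^2\le\sum_Qw_Q^2\beta_Q^2\,U_Q. \tag{16}
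$$

Both use $\sum_{j\ge1}(1+\tau j)^{-2}\le1/\tau$. For (15), this and (11) give $\sum_SP_Sw_S^{-2}\le1/\tau$, and we apply Cauchy–Schwarz with weights $P_S$. For (16), apply Cauchy–Schwarz across depths. Within one depth, the $M_Q$ involve disjoint sets of Brownian coordinates and are orthogonal.

*Step 3: bounding $\Xi$.* Put $\Gamma=\sum_Qp_QU_Q$ and $\theta_Q=w_Q^2\kappa_Q$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ collects the pairs with $p_S\le\theta_Qp_Q$.

For $\Xi_1$, sum over $S$ first and use (15):

$$
|\Xi_1|\le\sum_QU_Q^{1/2}\Big(\tau\,\theta_Qp_Q\sum_Sw_S^2H_{QS}^2\Big)^{1/2}
\le\Gamma^{1/2}\Big(\tau\sum_{Q,S}\theta_Qw_S^2H_{QS}^2\Big)^{1/2}.
$$

Since $\theta_Qw_S^2\le\theta_Q^2+w_S^4$ and $H$ is symmetric,

$$
|\Xi_1|\le\Gamma^{1/2}\Big(\sum_Qp_Q^2w_Q^4(\kappa_Q^3+\kappa_Q)\Big)^{1/2}.
$$

For $\Xi_2$, nodes $Q$ with $\kappa_Q=0$ contribute nothing. Sum over $Q$ first, and use (16) and $\mathbb E_tP_S^2\le p_S$:

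$$
\begin{aligned}
|\Xi_2|&\le\sum_Sp_S\Big(\tau\sum_{Q:\ p_S>\theta_Qp_Q}\frac{w_Q^2H_{QS}^2U_Q}{p_S}\Big)^{1/2}\\
&\le\Big(\sum_Sp_S^2\Big)^{1/2}\Big(\sum_{Q:\ \kappa_Q>0}\frac{w_Q^2\,\kappa_Qp_Q^2\,U_Q}{\theta_Qp_Q}\Big)^{1/2}
\le\Big(\sum_Sp_S^2\Big)^{1/2}\Gamma^{1/2}.
\end{aligned}
$$

Combining the two bounds,

$$
2|\Xi|\le\tfrac12\Gamma+4\sum_Qp_Q^2\big(1+w_Q^4\kappa_Q+w_Q^4\kappa_Q^3\big).
$$

The last bracket is at most $1+w_Q^8+\kappa_Q^2+\kappa_Q^6$. Hence (14) and Lemma D.1 give $J\le\frac12J+C(V+m)$. Since $J$ is finite, the lemma follows. ∎

Lemmas D.2 and D.3 give $V^2\le Cm(V+m)$, which implies (10).

### D.2 General functions

**Lemma D.4.** *Let $h$ be $1$-Lipschitz for $\|\cdot\|_{\mathcal F}$ on $\bigoplus_QE_Q$. There is a coordinatewise nondecreasing, $1$-Lipschitz function $h^*$ on $(\mathbb R^{\mathcal F},\|\cdot\|_{\mathcal F})$ that has the same law as $h$ under standard Gaussian inputs and satisfies $\mathbb E\,\partial_Qh^*\le\mathbb E|\nabla_Qh|$ for all $Q$.*

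*Proof.* Let $\gamma$ denote standard Gaussian measure and $\Phi$ the normal distribution function. The Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson states that, if $\gamma(A)\ge\Phi(z)$, then the Euclidean $a$-neighborhood of $A$ has measure at least $\Phi(z+a)$.

We process one node $Q$ at a time. Write $h=h(x,y)$ with $x\in E_Q$, and define

$$
h^*(z,y)=\inf\{b:\ \gamma(h(\cdot,y)\le b)\ge\Phi(z)\},\qquad z\in\mathbb R.
$$

This preserves the law and is nondecreasing in $z$. It also preserves monotonicity in the coordinates already processed.

Fix $(z,y)$ and $(z',y')$. The set $\{x:h(x,y)\le h^*(z,y)\}$ has measure at least $\Phi(z)$, so its $|z-z'|$-neighborhood has measure at least $\Phi(z')$. On that neighborhood,

$$
h(\cdot,y')\le h^*(z,y)+\|(z-z',y-y')\|_{\mathcal F}.
$$

The same upper bound therefore holds for $h^*(z',y')$, so $h^*$ is $1$-Lipschitz.

The quantile coupling minimizes $L^1$ distance, so

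$$
\int|h^*(z,y)-h^*(z,y')|\,d\gamma(z)\le\int|h(x,y)-h(x,y')|\,d\gamma(x).
$$

Taking difference quotients and integrating over $y$ gives $\mathbb E|\partial_eh^*|\le\mathbb E|\partial_eh|$ for every unit vector $e\in E_S$ with $S\ne Q$. Averaging over $e$ gives $\mathbb E|\nabla_Sh^*|\le\mathbb E|\nabla_Sh|$.

For $Q$ itself, fix $y$. The coarea formula and Gaussian isoperimetry give

$$
\int|\nabla_xh|\,d\gamma\ \ge\ \int_{\mathbb R}\Phi'\circ\Phi^{-1}\big(\gamma(h(\cdot,y)\le b)\big)\,db\ =\ \int\partial_zh^*\,d\gamma.
$$

The last equality holds because the sublevel sets of $h^*(\cdot,y)$ are half-lines of the same measure. Processing every node proves the lemma. ∎

We now finish the proof of Theorem 5.3. Let $x$ be at least a median of $h(g)$, and put $h_x=(h-x)_+$. This function is $1$-Lipschitz and satisfies (4). Its rearrangement $h_x^*$ is nonnegative, so its gradient vanishes almost everywhere on its zero set. Lemma D.4 and (10) give

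$$
\mathrm{Var}\,h_x(g)\le C_0\Pr[h(g)>x],
$$

where $C_0$ depends only on $K$ and $\alpha$. On the other hand, for every $s>0$,

$$
\mathrm{Var}\,h_x(g)\ge s^2\Pr[h(g)\le x]\,\Pr[h(g)>x+s]\ge\frac{s^2}{2}\Pr[h(g)>x+s].
$$

With $s=2\sqrt{C_0}$, we obtain $\Pr[h(g)>x+s]\le\frac12\Pr[h(g)>x]$. Iterating, and applying the same argument to $-h$, gives exponential tails about a median. The mean is then within a constant of that median, so the same holds about the mean. ∎
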